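# A Cube-Root Law for Task Discovery by Unimportant Experts in Sparse Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts in a mixture-of-experts (MoE) can be pruned by the change of their routers' $l_2$ norms. The existing guarantee for this rule relies on a short-run fact: a router that misses the task-specific tokens barely moves. We determine what such a router does in the long run, under expert-choice routing. If its ReLU expert is trained much faster than the router, it can miss these tokens forever. If the expert is frozen, minibatch noise finds them, even from a point where the population gradient is zero. For $n$ tokens per input and $d$ patterns, discovery takes $\exp\big((12n^2M/d^2)^{1/3}+O(\log d)\big)$ steps, where $M$ is the total amount by which the irrelevant logits initially exceed the larger task-specific logit. Until then, the sorted logits approach a parabola, and the norm change after $T$ steps is asymptotically $\sqrt{d^3\log^5T/(80n^3)}$. As a result, router-norm pruning can reduce a perfect classifier to chance. When $d\ge n^2$, the same noise gives a suitable frozen expert proficiency $1-o(1)$ in polynomial time, from every bounded initial router.

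## 1 Introduction

A sparse MoE stores many experts, although a downstream task may need few of them. Chowdhury et al. (2024) proposed keeping the experts whose routers gain the most $l_2$ norm during fine-tuning. One half of their analysis is their Lemma 4.2, titled "Unimportant experts stay unimportant". Its proof covers on the order of $\sqrt d/\eta_e$ steps, where $\eta_e$ is the expert learning rate, with batches of size $\tilde\Omega(d^2)$.

One might expect the conclusion to hold forever. An unselected token receives no gradient, and the selected tokens of such an expert say nothing about the label. In their architecture, however, the softmax runs over the tokens that an expert selects, so each router conserves the sum of its logits. If noise lifts a few irrelevant logits, it must lower the others toward the task-specific ones. This raises the following question:

> *How long can a router keep missing the task-specific tokens, and what does its pruning score record in the meantime?*

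Our contributions are as follows.

**1. The discovery time.** For router-only fine-tuning, we prove **upper and lower bounds that match up to a polynomial factor** on the first time a task-specific token is selected. They hold for every bounded initial router. The exponent is a cube root with an explicit constant. To our knowledge, this is the first such result for a top-$l$ router with no exploration mechanism.

**2. The score of an expert that has seen no signal.** We find **the limit shape of its router and the leading term of its norm change**. This norm change can exceed that of an expert that solves the task.

**3. Permanent and temporary unimportance.** For trained ReLU experts that start with a margin against both task-specific tokens, we extend the short-run guarantee to **an infinite horizon and every batch size**. For frozen experts that respond to these tokens, we show that SGD reaches high proficiency from points where exact gradient descent never moves.

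## 2 Related Works

**Router-norm scores.** We use the architecture, loss and pattern model of Chowdhury et al. (2024). Chowdhury et al. (2026) apply the score to quantization, assuming that routers start aligned with relevant features. Janati et al. (2026) compute its absolute value from router-only adaptation of language models, and note that the existing guarantee does not cover this use. Their work motivates our frozen-expert setting. Their experiments use token-choice routing and short AdamW runs, which our theorems do not address.

**Softmax dynamics and gradient noise.** Shazeer et al. (2017) and Chen et al. (2022) inject noise into routing. We inject none. Varre et al. (2026) and Xu et al. (2026) study concentration of a softmax under deterministic gradient flow. Mei et al. (2023) show that stochastic gradient bandits explore automatically, but there every action has positive probability. Abbe et al. (2021) separate minibatch and large-batch learning through general simulation arguments. Chen et al. (2023) show that gradient noise can drive neurons to inactive states, which is also the mechanism behind our Lemma 4.1.

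**Ranked particles.** The logits form a system of particles whose motion depends on rank, related in spirit to that of Pal and Pitman (2008). The idea of tracking mean-preserving moves through a second moment appears in the overhang bound of Paterson et al. (2009). We also use the standard exponential potential for a maximum.

## 3 Method

### 3.1 The Mixture-of-Experts Architecture

An input $x$ consists of $n$ tokens from an orthonormal basis $\mathcal P$ of $\mathbb R^d$, whose elements are called patterns. An expert has a router $w$, neurons $w_1,\dots,w_m$ and a fixed sign $a$. Its *logit* and *output* on $\pi\in\mathcal P$ are

$$g_\pi=\langle w,\pi\rangle,\qquad v_\pi=a\sum_{r=1}^m\mathrm{ReLU}(\langle w_r,\pi\rangle).$$

**The gating network.** The expert selects the $l$ tokens with the largest logits, breaking ties by a fixed order on $\mathcal P$. Its gating values are the softmax of these $l$ logits. Let $P_\pi$ be the total gating value on copies of $\pi$. The expert returns $\sum_\pi P_\pi v_\pi$, and the model output $f(x)$ is the sum over experts.

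### 3.2 Fine-tuning and Expert Pruning

As in Chowdhury et al. (2024), SGD uses the gradient of $1-yf(x)$, with the selected tokens held fixed and $\mathrm{ReLU}'(0)=1$. Each step draws $B$ fresh samples. The learning rates are $\eta_r$ for routers and $\eta_e$ for neurons. *Router-only fine-tuning* means $\eta_e=0$. Under this loss the experts do not interact, so we study one at a time.

The pruning score is $\Delta^{(T)}=\|w^{(T)}\|-\|w^{(0)}\|$. Among the experts of each sign, those with the smallest scores are removed.

## 4 Theoretical Guarantees for Unimportant Experts

### 4.1 Key Theoretical Findings

**(I) Training a ReLU expert can shut off its router's noise.** Each neuron's response to an irrelevant pattern is a random walk that stops on becoming negative. This bounds the total noise that the router receives.

**(II) With a frozen expert, noise concentrates the excess logit mass on a few patterns.** Selected patterns keep exchanging mass until their logits are far apart. Once few patterns remain above a task-specific one, some input contains too few of them to fill the $l$ slots.

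**(III) The pruning score records this concentration.** It grows as $(\log T)^{5/2}$ before any task-specific token has been selected.

### 4.2 The Analysis Setup

**The data model.** The label $y$ is uniform on $\{\pm1\}$. One token is task-specific: it is $o_1$ if $y=+1$ and $o_2$ otherwise. The other $n-1$ tokens form the *background*. They are independent of $y$ and i.i.d. uniform on the $N=d-2$ irrelevant patterns. The letter $q$ always denotes an irrelevant pattern. We fix $l\ge2$, assume $l\le n-1\le N$, and set $\kappa=(n-1)/N$.

**Proficiency and discovery.** Following Chowdhury et al. (2024), the proficiency $p_i^{(t)}$ is the probability that $o_i$ is selected with gating value at least $1/l$, in a fresh sample containing it. The *discovery time* $\tau\ge1$ is the index of the first batch in which the expert selects a task-specific token.

**The initial router.** Define

$$z=\max\{g^{0}_{o_1},g^{0}_{o_2}\},\qquad M=\sum_q(g_q^{0}-z)_+,\qquad \Lambda=(12\kappa^2M)^{1/3}.$$

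**Assumptions for router-only fine-tuning.** For constants $R\ge1$ and $c>0$:

- **(A1)** $\|w^{(0)}\|\le R$.
- **(A2)** All $v_\pi$ lie in an interval of length $V$, and $\eta_rV\le1/d$.
- **(A3)** $|v_q-v_{q'}|\ge\delta$ for $q\ne q'$, and $\eta_r^2\delta^2/B\ge d^{-c}$.

Thus the batch may be polynomially large and the learning rate polynomially small. Below, $C$ denotes a constant that depends only on $l,R,c$ and may change between lines. We take $d$ sufficiently large.

### 4.3 Main Results

We begin with jointly trained experts, for which (A1)–(A3) are not needed.

**Lemma 4.1 (Trained ReLU experts can miss the task forever).** *Suppose $g_q^0\ge z+\chi$ and $\langle w_r^{(0)},q\rangle\le W$ for all $q,r$, where $\chi>0$ and $0<\eta_e\le W$. Let $\beta\in(0,1)$ and*

$$\eta_r\le\frac{\beta^2\chi\,\eta_e}{46\sqrt l\,mW^2d^2}.$$

*For every $B$, with probability at least $1-\beta$, we have $\tau=\infty$ and $\|w^{(t)}-w^{(0)}\|<\chi$ for all $t$.*

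For constant $\beta$ and $\chi$, this learning-rate condition has the same order as the one in the full version of Lemma 4.2 of Chowdhury et al. (2024). All remaining results concern router-only fine-tuning, where the outcome is different.

**Theorem 4.2 (Cube-root law for the discovery time).** *Under (A1)–(A3), with probability at least $1-1/d$,*

$$d^{-C}e^{\Lambda}\le\tau\le d^{C}e^{\Lambda}.$$

The initial router enters the exponent only through $M$. The learning rate, batch size, expert outputs and $l$ affect only the polynomial factor.

For example, take $w^{(0)}=-o_1-o_2$. No input has its task-specific token selected, so the population gradient is zero and exact gradient descent never moves. For SGD we have $M=N$. Discovery therefore takes polynomial time if $d\ge n^2$, and $\exp((12d)^{1/3}+O(\log d))$ steps if $n-1=N$. For a Gaussian router $\mathcal N(0,I/d)$, $M$ is of order $\sqrt d$ in probability. The boundary of polynomial time is then $d=n^{4/3}$, up to logarithmic factors.

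Next, let $g^{T\downarrow}$ list the irrelevant logits at time $T$ in decreasing order, and define

$$h_j=\frac{(\log T-\kappa j)_+^2}{4\kappa}\quad(1\le j\le N),\qquad H=\sqrt{\frac{\log^5T}{80\kappa^3}}.$$

**Theorem 4.3 (Limit shape and norm change before discovery).** *Assume (A1)–(A3), and let $2\le T\le d^{-C}e^\Lambda$ and $\beta\in(0,1)$. With probability at least $1-C\log d/(\beta^2\log T)$,*

*(i) $\tau>T$,*

*(ii) $\|g^{T\downarrow}-h\|\le\beta H$,*

*(iii) $|\Delta^{(T)}-H|\le\beta H$.*

The intuition for both theorems is as follows. The patterns of ranks $j$ and $j+1$ are selected together at rate about $e^{-\kappa j}$. If their logit gap is $\gamma_j$, their exchange has variance about $e^{-2\gamma_j}$. By time $T$ the gap should therefore reach $(\log T-\kappa j)_+/2$. Summing these gaps gives $h$, whose total mass is about $\log^3T/(12\kappa^2)$. Discovery occurs when this mass reaches $M$.

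**Corollary 4.4 (Pruning can keep only the useless experts).** *Let $d\le n^{3/2}$, and let $B$ be polynomially bounded in $d$. There are a four-expert MoE and a polynomially bounded $T$ such that, with probability at least $0.9$, the following holds after $T$ router-only steps. The full model has test accuracy $1$, and pruning half of its experts by $\Delta^{(T)}$, or by $|\Delta^{(T)}|$, leaves accuracy at most $1/2$.*

Selecting a token once does not make an expert proficient. Our last result shows that proficiency does follow if the frozen expert distinguishes the task-specific patterns. Here $C$ also depends on $\mu$.

**Theorem 4.5 (Unimportant experts become proficient).** *Assume (A1)–(A3), and suppose $v_{o_2}+\mu V\le v_q\le v_{o_1}-\mu V$ for all $q$, with a constant $\mu>0$. Let $C\kappa\le\alpha\le1$. With probability at least $1-1/d$, there is a time $t\le d^C\exp(\Lambda^3/\alpha^2)$ at which*

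$$\max\{p_1^{(t)},p_2^{(t)}\}\ge1-\alpha .$$

If $d\ge n^2$, then $\Lambda=O(1)$ for every router satisfying (A1). Taking $\alpha=1/\sqrt{\log d}$ gives proficiency $1-o(1)$ in polynomial time, even if both proficiencies start at zero.

## 5 Conclusion

Whether an expert keeps missing the task depends on whether its gradient noise survives. Training a ReLU expert can extinguish that noise. With a frozen expert, the noise builds a parabola of logits, inflates the pruning score, and uncovers a task-specific token at a time given by a cube-root law.

The analysis assumes orthonormal patterns, uniform backgrounds, expert-choice routing and the linear loss. Theorem 4.5 is an upper bound on a hitting time. We have not proved that proficiency persists afterward, or that it is reached as early as $d^{O(1)}e^\Lambda$.

## A Preliminaries

**Notations.** Put $\epsilon=1/d$, and let $\mathbb E_t$ condition on the first $t$ batches. For a vector $u$ and a set $A$, write $u(A)=\sum_{\pi\in A}u_\pi$. The subscript $(j)$ denotes the irrelevant pattern of current rank $j$, and $\gamma_j=g_{(j)}-g_{(j+1)}$.

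**Components of the router gradients.** One step adds $\xi=\frac{\eta_r}{B}\sum_b y_b\nabla(x_b)$ to the logits, where

$$\nabla_\pi=P_\pi\big(v_\pi-\langle P,v\rangle\big)=\sum_{\pi'}P_\pi P_{\pi'}(v_\pi-v_{\pi'}).$$

Under (A2), this gives

$$\sum_\pi\xi_\pi=0,\qquad\|\xi\|_1\le\epsilon,\qquad|\nabla_\pi|\le VP_\pi,\qquad|\nabla(A)|\le VP(A)P(A^c).\tag{1}$$

**Elementary bounds.** For a set $A$ of $j$ irrelevant patterns, a union bound gives

$$\mathbb P[\text{fewer than $l$ background tokens lie in }A]\le\tbinom{n-1}{l-1}(1-j/N)^{n-l}\le(en)^le^{-\kappa j}.\tag{2}$$

For $j\le N/2$,

$$(1-j/N)^{n-1}\ge e^{-\kappa j-\kappa j^2/N}.\tag{3}$$

Assumption (A1) gives $M\le2RN$. Hence

$$\Lambda\le Cn^{1/3},\qquad\Lambda/\kappa\le CN^{2/3},\qquad\kappa(\Lambda/\kappa)^2/N=\Lambda^2/(n-1)\le C.\tag{4}$$

Assumptions (A2) and (A3) give $B\le d^c$.

**Definitions.** The *leader* is the higher-ranked of $o_1$ and $o_2$. A background is *open* if fewer than $l$ of its tokens outrank the leader, and *closed* otherwise. With an open background and the leader's label, the leader is selected. With a closed background, the selected tokens all outrank the leader and do not depend on the label.

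We use two auxiliary processes, driven by the same batches as the true one. In both, the task-specific logits stay fixed and $g$ denotes the vector of irrelevant logits.

- The *blind process* deletes the task-specific token from every sample. It agrees with the true process at all times $t<\tau$.
- The *process censored at $\phi>z$* also sets a sample's gradient to zero if any selected token has logit below $\phi+\epsilon$. Until a sample is censored, it agrees with the true process and no discovery occurs.

In both processes $\nabla$ is independent of the label. So $g$ is a martingale, and $\mathbb E_t\|\xi\|^2=\eta_r^2\,\mathbb E_t\|\nabla\|^2/B$.

## B Proof of Lemma 4.1

Work in the blind process. Call $q$ *alive* if $\langle w_r,q\rangle\ge0$ for some $r$. In one step, every nonnegative component $\langle w_r,q\rangle$ receives the same increment $\frac{\eta_e}{B}\sum_b ay_bP_q(x_b)$. Negative components never change. Hence a neuron $r_q$ with the largest initial component remains largest while $q$ is alive.

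Set $s_q=\eta_e+\langle w_{r_q},q\rangle$ if $q$ is initially alive, and $s_q=0$ otherwise. Each $s_q$ is a nonnegative martingale, with conditional variance $\frac{\eta_e^2}{B}\mathbb E_tP_q^2$ while $q$ is alive. Also, $|v_q|\le ms_q$, and $v_q=0$ if $q$ is not alive.

The sum $S=\sum_qs_q$ starts below $2Wd$ and changes by at most $\eta_e$ per step. Let $\sigma$ be the first time that $S\ge\bar S:=4Wd/\beta$. The maximal inequality gives $\mathbb P[\sigma<\infty]\le\beta/2$. Up to time $\sigma$ we have $\sum_qs_q^2\le S^2\le2\bar SS$. Optional stopping therefore gives

$$\mathbb E\sum_{t<\sigma}\frac{\eta_e^2}{B}\sum_{q\text{ alive}}\mathbb E_tP_q^2\le4\bar SWd=\beta\bar S^2 .$$

Since $P$ has at most $l$ nonzero entries, $\|\nabla\|\le(1+\sqrt l)\|(P_qv_q)_q\|$. Before $\sigma$, it follows that $\|\nabla\|^2\le4lm^2\bar S^2\sum_{q\text{ alive}}P_q^2$. Hence

$$\mathbb E\sum_{t<\sigma}\|\xi\|^2\le4l\beta m^2\bar S^4\,\eta_r^2/\eta_e^2\le\beta\chi^2/2 .$$

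By Doob's inequality, with probability at least $1-\beta$ we have $\sigma=\infty$ and $\|g^t-g^0\|<\chi$ for all $t$. On this event every irrelevant logit stays above $z$. No task-specific token is ever selected, and the blind process is the true one. ∎

## C Lemmas Used to Prove the Theorems

From now on, $\eta_e=0$ and (A1)–(A3) hold.

**Lemma C.1 (A small gap produces noise).** *For $1\le j\le N/2$,*

$$\mathbb E_t\|\xi\|^2\ge\tfrac12\mathbb E_t(\xi_{(j)}-\xi_{(j+1)})^2\ge d^{-C}e^{-2\gamma_j-\kappa j-\kappa j^2/N}.$$

*This holds in the blind process, in the true process if pattern $(j+1)$ outranks the leader, and in the censored process if $g_{(j+1)}\ge\phi+\epsilon$.*

*Proof.* Consider the event that the first background token has rank $j$, the next $l-1$ have rank $j+1$, and the rest have rank greater than $j$. Its probability is at least $N^{-l}(1-j/N)^{n-1}$. On this event the expert selects one copy of $(j)$ and $l-1$ copies of $(j+1)$, so

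$$|\nabla_{(j)}-\nabla_{(j+1)}|=2P_{(j)}P_{(j+1)}|v_{(j)}-v_{(j+1)}|\ge2\delta e^{-\gamma_j}/l^2 .$$

The second moment of an average of $B$ i.i.d. variables is at least $1/B$ times that of one variable. Now apply (3) and (A3). ∎

**Lemma C.2 (Many high logits force a small gap).** *If $g_{(K+1)}\ge z'$ and $\sum_q(g_q-z')_+\le M'$, then some $j\le K$ satisfies*

$$2\gamma_j+\kappa j\le\frac{4M'}{K(K+1)}+\frac{\kappa(2K+1)}3 .$$

*Proof.* We have $\sum_{j\le K}j\gamma_j=\sum_{j\le K}(g_{(j)}-g_{(K+1)})\le M'$. Average $2\gamma_j+\kappa j$ over $j\le K$ with weights proportional to $j$. ∎

For the next lemma, fix $L\ge1$ and put $J=\lceil L/\kappa\rceil$ and $\theta=2R+3$. Define

$$\bar\gamma_i=3+\tfrac12(L-\kappa i)_+,\qquad\bar h_j=\theta+\sum_{i=j}^J\bar\gamma_i,\qquad b_j=\sum_{i=1}^j\bar h_i\qquad(j\le J+1),$$

with $b_0=0$.

**Lemma C.3 (The partial sums stay below a barrier).** *There are constants $C_1,C_2$ such that, if $1\le L\le\Lambda-C_1$, some $\phi>z$ satisfies $\sum_q(g_q^0-\phi)_+=b_{J+1}$. In the process censored at $\phi$, let $u_q=(g_q-\phi)_+$ and $X_j=\sum_{i\le j}u_{(i)}$. Let $\tau_b$ be the first time that $X_j\ge b_j+1$ for some $j\le J$. Then:*

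*(i) $u^t-u^0=g^t-g^0$ and $\sum_qu_q^t=b_{J+1}$ for all $t$.*

*(ii) Before $\tau_b$, we have $u_{(J+1)}>\epsilon$.*

*(iii) If $T\le d^{-C_2}e^L$, then with probability at least $1-d^{-2}$, $\tau_b>T$ and no sample in the first $T$ batches is censored.*

*Proof.* The sum of a nonnegative unimodal function over the integers is at most its integral plus its maximum. Thus

$$b_{J+1}=(J+1)\theta+\sum_{i\le J}i\bar\gamma_i\le\frac{L^3+CL^2}{12\kappa^2}<\frac{(L+C_1)^3}{12\kappa^2}\le M$$

for a suitable $C_1$. By continuity, the required $\phi$ exists in $(z,R)$. Each $u_q^0$ is at most $2R<\theta$. It follows that $N>J+1$ and that initially $X_j\le b_j$.

(i) A coordinate moves only if it is at least $\phi+\epsilon$, so it remains at least $\phi$ after the step. The claim follows from (1).

(ii) Before $\tau_b$, we have $\sum_{i>J}u_{(i)}=b_{J+1}-X_J>\theta-1>1$. Hence $u_{(J+1)}>1/N>\epsilon$.

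(iii) Put $Y_j=X_j-b_j$ and $\Theta=\sum_{j=0}^Je^{dY_j}$. At all times $Y_{J+1}\le0=Y_0$, and one step changes each $Y_j$ by at most $1/d$. For $1\le j\le J$, let $\gamma_j'=u_{(j)}-u_{(j+1)}\le\gamma_j$. Then

$$2Y_j-Y_{j-1}-Y_{j+1}=\gamma_j'-\bar\gamma_j .$$

*Case 1: $\gamma_j'\le\bar\gamma_j-2$.* Then $Y_j\le\max\{Y_{j-1},Y_{j+1}\}-1$. After the step, the $j$-th term is therefore at most $e^{1-d}\Theta_t$.

*Case 2: $\gamma_j'>\bar\gamma_j-2$.* The gap exceeds $1$, so the set $A$ of the top $j$ patterns is unchanged by the step. The increment of $Y_j$ is $\xi(A)$, which has mean zero. If $P(A)P(A^c)\neq0$, then fewer than $l$ background tokens lie in $A$, and $P(A^c)\le le^{-\gamma_j}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, together with (1), (2) and (A2),

$$\mathbb E_te^{d\xi(A)}\le1+\mathbb E_t\big[P(A)^2P(A^c)^2\big]\le1+l^2(en)^le^{-\kappa j-2\gamma_j}\le1+l^2(en)^le^{-L}.$$

Since $L\le d$ by (4), the two cases give $\mathbb E_t\Theta_{t+1}\le(1+d^Ce^{-L})\Theta_t$. Also $\Theta_0\le d$. For $C_2$ large, the maximal inequality for $(1+d^Ce^{-L})^{-t}\Theta_t$ gives $\mathbb P[\tau_b\le T]\le de^{1-d}$.

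By (ii), a sample drawn before $\tau_b$ can be censored only if fewer than $l$ of its background tokens have rank at most $J+1$. By (2), the probability that this happens in the first $T$ batches is at most $BT(en)^le^{-L}$. This is below $d^{-3}$ for $C_2$ large. ∎

## D Proof of Theorem 4.2

**Lower bound.** If $\Lambda<C_1+1$, the bound follows from $\tau\ge1$. Otherwise apply Lemma C.3(iii) with $L=\Lambda-C_1$. With probability at least $1-d^{-2}$, no discovery occurs in the first $\lfloor d^{-C_2}e^L\rfloor$ batches.

**Upper bound.** Work in the blind process. Call a batch open if it contains an open background, and let $\sigma$ be the index of the $N$-th open batch. In each open batch, the label of the first open sample is a fair coin, given the past and the backgrounds. If it is the leader's label, discovery has occurred by that batch. Thus $\mathbb P[\sigma<\tau]\le2^{-N}$, and it suffices to bound $\mathbb E\sigma$.

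Let $\Psi=\sum_q(g_q-z+\epsilon)_+$, so that $\Psi_0\le M+1$. A batch that is not open moves only coordinates that are at least $z$. By (1), it preserves $\Psi$. An open batch changes $\Psi$ by at most $\epsilon$. Hence $\Psi_t\le M+2$ for $t\le\sigma$. Since $\sum_qg_q$ is conserved, this implies $\|g^t\|\le d^C$ for $t\le\sigma$. Optional stopping gives

$$\mathbb E\sum_{t<\sigma}\mathbb E_t\|\xi\|^2\le d^C.\tag{5}$$

Let $K=\lceil(12(M+2)/\kappa)^{1/3}\rceil$. Then $K\le CN^{2/3}\le N/2$ and $\kappa K\le\Lambda+4$. By (4), $\kappa K^2/N\le C$. Each time $t<\sigma$ is of one of two types.

- *At most $K$ patterns outrank the leader.* By (3), the next batch is open with probability at least $e^{-\Lambda-C}$. The expected number of such times is at most $Ne^{\Lambda+C}$.
- *More than $K$ patterns outrank the leader.* Since $4(M+2)/K^2\le\kappa K/3$, Lemma C.2 gives $j\le K$ with $2\gamma_j+\kappa j\le\Lambda+5$. Lemma C.1 then gives $\mathbb E_t\|\xi\|^2\ge d^{-C}e^{-\Lambda}$. By (5), the expected number of such times is at most $d^Ce^\Lambda$.

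Thus $\mathbb E\sigma\le d^Ce^\Lambda$, and Markov's inequality completes the proof. ∎

## E Proof of Theorem 4.3

Write $\lambda=\log T$ and $\omega=(\log d)/\lambda$. We may assume that $\omega/\beta^2$ is below a small constant, since otherwise the statement is empty. Apply Lemma C.3 with $L=\lambda+C_2\log d$, and work in its censored process. With probability at least $1-d^{-2}$, we have $\tau_b>T$, the process agrees with the true one through time $T$, and (i) holds.

**An upper profile.** Let $h^+=(\bar h_1+2,\bar h_2,\dots,\bar h_{J+1},0,\dots,0)$. For $t\le\tau_b$, every partial sum of the sorted vector $u^\downarrow$ is at most the corresponding partial sum of $h^+$. Since $u^\downarrow$ is nonnegative and nonincreasing, summation by parts gives $\langle u^\downarrow,h^+-u^\downarrow\rangle\ge0$. Therefore

$$\|h^+-u^{t\downarrow}\|^2\le\|h^+\|^2-\|u^t\|^2=:D_t .\tag{6}$$

So $D_{t\wedge\tau_b}$ is a nonnegative supermartingale. It starts below $d^C$, and before $\tau_b$ its expected decrement is $\mathbb E_t\|\xi\|^2$.

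**A lower profile.** Put $L_-=\lambda-C_3\log d$. Let $\sigma$ be the first time that $2\gamma_j+\kappa j\ge L_-$ for all $j\le L_-/\kappa$. Before $\sigma\wedge\tau_b$, Lemmas C.1 and C.3(ii), with (4), give $\mathbb E_t\|\xi\|^2\ge d^{-C}e^{-L_-}$. Hence

$$\mathbb E[\sigma\wedge\tau_b]\le d^Ce^{L_-}\le T/d^2$$

for a sufficiently large constant $C_3$. So $\sigma\le T<\tau_b$ with probability at least $1-2d^{-2}$. If $\sigma<\tau_b$, summing the gaps at time $\sigma$ gives

$$u^\sigma_{(j)}\ge\sum_{i\ge j}\frac{(L_--\kappa i)_+}{2}\ge\frac{(L_--\kappa j)_+^2}{4\kappa}=:h_j^- .$$

**Comparison.** The vectors $h^+,h^-,h$ vanish outside their first $C\lambda/\kappa$ coordinates. In each coordinate they differ by at most $C\lambda(\log d)/\kappa$. Moreover,

$$\int_0^\infty\frac{(\lambda-\kappa x)_+^4}{16\kappa^2}\,dx=H^2 .$$

It follows that $\|h^\pm-h\|\le C\omega H$ and $\big|\|h\|-H\big|\le C\omega H$. In particular, if $\sigma<\tau_b$ then $D_\sigma\le\|h^+\|^2-\|h^-\|^2\le C\omega H^2$. Optional stopping gives

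$$\mathbb E\big[D_{T\wedge\tau_b}\mathbf 1\{\sigma\le T,\ \sigma<\tau_b\}\big]\le C\omega H^2 .$$

By Markov's inequality and (6), we have $\|u^{T\downarrow}-h^+\|\le\beta H/2$ except with probability $C\omega/\beta^2$. This bound also absorbs the failure probabilities of order $d^{-2}$.

Finally, Lemma C.3(i) gives

$$\|g^T-u^T\|=\|g^0-u^0\|\le R+\sqrt{2Rb_{J+1}}\le C\omega H .$$

Sorting does not increase Euclidean distances, so $\|g^{T\downarrow}-h\|\le\beta H/2+C\omega H$. The task-specific logits have not moved, so $|\Delta^{(T)}-\|g^T\||\le2R\le C\omega H$. Since $\omega/\beta^2$ is small, (ii) and (iii) follow. ∎

## F Proof of Corollary 4.4

Take $V=1$, $\eta_r=1/d$ and one neuron per expert. Enumerate the irrelevant patterns as $q_1,\dots,q_N$.

- Expert 1 has sign $+1$, neuron $o_1$ and router $o_1$.
- Expert 2 has sign $-1$, neuron $o_2$ and router $o_2$.
- Experts 3 and 4 have signs $+1$ and $-1$. Both have neuron $\frac1{2lN}\sum_i iq_i$ and router $-o_1-o_2$.

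In Expert 1, the logit $g_{o_1}$ never decreases and the other logits never increase. One step raises $g_{o_1}$ by at most $le^{-g_{o_1}}/d$, so it raises $e^{g_{o_1}}$ by at most $1$. Since the logit sum is conserved,

$$|\Delta^{(T)}|\le2(g^T_{o_1}-1)\le2\log(e+T).$$

The same bound holds for Expert 2. Together, these two experts always contribute at least $1/l$ to $yf(x)$. Experts 3 and 4 together contribute at least $-1/(2l)$. The full model therefore has accuracy $1$.

Experts 3 and 4 satisfy (A1)–(A3) with $M=N$, so $\Lambda=\Omega(d^{1/9})$. Apply Theorem 4.3 with $\beta=1/2$ and $T$ a sufficiently large fixed power of $d$. With probability at least $0.9$, both scores are at least $(\log T)^{5/2}/18>2\log(e+T)$. Pruning then removes Experts 1 and 2.

On the event used in Appendix E, every irrelevant logit of the remaining experts is at least $\min\{0,\phi\}>-1$. They select no task-specific token on any input, so their output is independent of the label. ∎

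## G Proof of Theorem 4.5

Work in the true process. For the task-specific token $o$ of any sample, the hypothesis gives

$$y\nabla_o\ge\mu VP_o(1-P_o)\ge0.\tag{7}$$

Let $z_t$ be the logit of the current leader. Then $\zeta=z_{t+1}-z_t$ lies in $[0,\epsilon]$ and is at least the current leader's increment.

Let $A$ be the set of irrelevant patterns that outrank the leader. Let $A'$ contain the other irrelevant patterns with logit above $z_t-3\epsilon$. Put $u_q=(g_q-z_t+2\epsilon)_+$ and $\Psi=\sum_qu_q$, and let $u_q'$ be the value after one step. Then

$$u_q'-u_q=\xi_q-\zeta\quad(q\in A),\qquad-|\xi_q|-\zeta\le u_q'-u_q\le|\xi_q|\quad(q\in A'),\tag{8}$$

and $u_q'=u_q=0$ for all other $q$.

**The leader's gain controls the drift.** Let $U=|\xi(A)|+\sum_{q\in A'}|\xi_q|\le\epsilon$ and $C_4=24l^2/\mu$. We claim that

$$\mathbb E_tU\le C_4\mathbb E_t\zeta,\qquad\sum_{q\in A}|\mathbb E_t\xi_q|\le C_4\mathbb E_t\zeta.\tag{9}$$

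Closed backgrounds contribute nothing to either left side. Neither do backgrounds with no token in $A\cup A'$. Fix any other background. Let $Z$ be the sum of $e^{g_q}$ over its tokens in $A$, and set $s=e^{z_t}/(Z+e^{z_t})$.

For either label, all its tokens in $A$ are selected, and the other selected tokens have logit at most $z_t$. Thus $P(A^c)\le ls$, and (1) gives

$$|\nabla(A)|+\sum_{q\in A'}|\nabla_q|\le2Vls .$$

The gating vectors $P^+$ and $P^-$ for the two labels are proportional on $A$, so $\|P^+-P^-\|_1\le4ls$. The map $P\mapsto\nabla$ is $2V$-Lipschitz in the $l_1$ norm. The average of $y\nabla$ over the label therefore has $l_1$ norm at most $4Vls$.

With the leader's label, the leader $o$ is selected and $P_o\ge s/l$. Since $l\ge2$, the best background token is also selected. Its logit exceeds $z_t-3\epsilon$, so $1-P_o\ge1/3$. By (7), the leader's coordinate of $y\nabla$ averages at least $\mu Vs/(6l)$ over the label. Averaging over backgrounds proves (9).

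**The mass above the leader stays bounded.** Let $K=\lfloor\alpha/\kappa\rfloor$. The condition $\alpha\ge C\kappa$ ensures $K\ge4C_4$. Let $\sigma$ be the first time that $|A|\le K$ or $\Psi\ge M+3$. Note that $\Psi_0\le M+2$. For $t<\sigma$, (8) gives

$$\Psi_{t+1}-\Psi_t\le U-4C_4\zeta .$$

Put $\nu=d/(4C_4)$. For $x,x'\in[0,1]$ we have $e^{x-x'}\le1+2x-x'/2$. Taking $x=\nu U$ and $x'=d\zeta$, and using (9), shows that $e^{\nu\Psi_{t\wedge\sigma}}$ is a supermartingale. Hence

$$\mathbb P[\sigma<\infty,\ \Psi_\sigma\ge M+3]\le e^{-\nu}.\tag{10}$$

Also, $\mathbb E_t\Psi_{t+1}-\Psi_t\le-\mathbb E_t\zeta$ before $\sigma$. Therefore $\mathbb E\sum_{t<\sigma}\zeta\le M+2$.

**The stopping time is small.** For $t<\sigma$, apply Lemma C.2 with $z'=z_t$ and $M'=M+3$. Since $K(K+1)\ge\alpha^2/(2\kappa^2)$, some $j\le K$ satisfies

$$2\gamma_j+\kappa j\le8\kappa^2M/\alpha^2+7\le\Lambda^3/\alpha^2+7 .$$

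Both $(j)$ and $(j+1)$ belong to $A$, so (8) gives $\|u'-u\|^2\ge\frac12(\xi_{(j)}-\xi_{(j+1)})^2$. Moreover, $K\le N/2$ and $\kappa K^2/N\le1$. Expanding $\|u'\|^2$ and using Lemma C.1, (8) and (9),

$$\mathbb E_t\|u'\|^2-\|u\|^2\ge d^{-C}e^{-\Lambda^3/\alpha^2}-2(M+3)(2C_4+1)\,\mathbb E_t\zeta .$$

Up to time $\sigma$ we have $\|u\|\le\Psi\le M+4$. Summing over $t<\sigma$ gives $\mathbb E\sigma\le d^Ce^{\Lambda^3/\alpha^2}$.

By Markov's inequality and (10), with probability at least $1-1/d$ we have $|A|\le K$ at some time $t\le d^Ce^{\Lambda^3/\alpha^2}$. At that time, a fresh background avoids $A$ with probability at least $1-\kappa K\ge1-\alpha$. With such a background, the leader is the top token of its sample and has gating value at least $1/l$. ∎
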